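# Adaptive density estimation with Gaussian mixtures at the exact minimax rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maugis-Rabusseau and Michel proved that a penalized maximum likelihood estimator over finite Gaussian mixtures is minimax adaptive, up to a power of $\ln n$, for univariate densities with Gaussian tails and a locally Hölder logarithm. We remove the logarithmic factor. With a new constraint on the covariance matrices, a penalty proportional to the number of parameters gives the squared Hellinger rate $n^{-2\beta/(2\beta+d)}$, in every dimension $d$ and simultaneously for all $\beta>0$. No monotonicity is required, and Gaussian tails are replaced by a sharp moment condition. When this condition fails, we determine the slower minimax rate and show that the same estimator attains it up to a constant.

## 1 Introduction

Model-based clustering fits a finite mixture to the data and assigns each observation to its most probable component. Since the clusters are read from the fitted density, one wants to know how much accuracy is lost by requiring this density to be a Gaussian mixture. Maugis-Rabusseau and Michel (2013), cited below as [MM], showed that the loss is at most logarithmic. On their univariate classes $\mathcal H(\beta,\mathcal P)$, for $\beta$ in a prescribed compact interval, their Theorem 4 bounds the squared Hellinger risk of a penalized maximum likelihood estimator by a multiple of
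$$(\ln n)^{\frac{5\beta}{2\beta+1}}\,n^{-\frac{2\beta}{2\beta+1}}.$$
They suspected that the logarithm in their penalty was unnecessary, and they left the multivariate case open. We show that in every dimension the loss is at most a constant factor.

Let $X_1,\dots,X_n$ be independent, with common density $s$ on $\mathbb R^d$. Write $\phi_{\mu,\Sigma}$ for the normal density, $\phi_\sigma=\phi_{0,\sigma^2I}$, and
$$d_H^2(s,t)=\tfrac12\int(\sqrt s-\sqrt t)^2,\qquad \mathrm{KL}(s,t)=\int s\ln\frac st,\qquad \gamma_n(t)=-\frac1n\sum_{i=1}^n\ln t(X_i).$$

Variances must be bounded from below for the likelihood to be bounded. In [MM] the bound is the same for all components. Here it depends on the position and the weight of each component. A *profile* of size $m$ is a vector $(N_1,\dots,N_m)$ of nonnegative integers with $\sum_jN_j^d\le m$. The model $\mathcal S_m$ consists of the mixture densities $\sum_u w_u\phi_{\mu_u,\Sigma_u}$ with at most $m$ components, not necessarily distinct, that have the following property. There is a profile of size $m$ such that each component $u$ satisfies, for some $j$,
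$$|\mu_u|+\sqrt{\lambda_{\max}(\Sigma_u)\ln n}\le 2^j,\qquad N_j^2\,\lambda_{\min}(\Sigma_u)\ge 4^j\ln(e+nw_u).\tag{1}$$
Thus $2^j/N_j$ is the resolution allowed in the ball of radius $2^j$. The number of free parameters is $D(m)=m(d+1)(d+2)/2-1\ge m$.

The models are nested and their parameter sets are compact. Let $\mathcal M_n=\{m\le n:\mathcal S_m\ne\emptyset\}$. This set is nonempty once $n$ exceeds a number $n_d\ge3$, which we assume throughout. Choose measurably a minimizer $\hat s_m$ of $\gamma_n$ over $\mathcal S_m$, and a minimizer $\hat m$ over $\mathcal M_n$ of
$$\mathrm{crit}(m)=\gamma_n(\hat s_m)+\mathrm{pen}(m).$$
Our first result replaces the oracle inequality of Maugis and Michel (2011) on which [MM] relies.

**Theorem 1.** *There is a constant $\kappa$, depending only on $d$, such that if $\mathrm{pen}(m)\ge\kappa D(m)/n$, then for every density $s$,*
$$\mathbb E_s\big[d_H^2(s,\hat s_{\hat m})\big]\le 32\inf_{m\in\mathcal M_n}\{\mathrm{KL}(s,\mathcal S_m)+\mathrm{pen}(m)\}.$$

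We compare this risk with the minimax risk $\mathcal R_n(\mathcal F)=\inf_{\tilde s}\sup_{s\in\mathcal F}\mathbb E_s[d_H^2(s,\tilde s)]$ of a class $\mathcal F$. To our knowledge, earlier adaptive Hellinger rates for Gaussian mixtures on Hölder classes all lose a logarithmic factor. This applies to the posterior rates of Kruijer, Rousseau and van der Vaart (2010), to their multivariate extension under exponential tails by Shen, Tokdar and Ghosal (2013), and to the robust estimator of Lecestre (2023). Naulet and Rousseau (2017) study polynomial tails in regression. Sharp rates are known when $s$ is itself a Gaussian location mixture (Chen and Wu, 2026; Wang and Li, 2026), a setting with no smoothness parameter to adapt to.

Several ideas in the proofs come from earlier work. Correcting the mixing density and checking its positivity on a set of large probability is the strategy of Kruijer et al. (2010). Our correction is a band-limited deconvolution, as in Hangelbroek and Ron (2010) and Scricciolo (2014). We discretize it by Poisson summation, as in the former paper and in Maz'ya and Schmidt (2007). Band-limited majorants of the Gaussian were studied by Carneiro, Littmann and Vaaler (2013). Lemma 3 adapts a volume comparison used by Blum and Kalai (1999) for portfolios, and by Compton et al. (2026, Theorem 2) for the local Hellinger entropy of convex hulls.

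Section 2 states the results. The approximation theorem is proved in Section 3, the lower bound in Section 4, and the risk bounds in Section 5. An appendix collects elementary facts about the density classes.

## 2 Main results

### 2.1 The density classes $\mathcal F(\beta,p,q,M)$

Let $\beta>0$ and let $r$ be the largest integer strictly below $\beta$. A measurable map $\Lambda:\mathbb R^d\to[1,\infty]$ is a *$\beta$-gauge* of a function $g\ge0$ if, whenever $\Lambda(x)<\infty$, $g$ is positive on the closed ball $B(x,1/\Lambda(x))$ and
$$\big|\ln g(x+z/\Lambda(x))-\ln g(x)-P_x(z)\big|\le|z|^\beta\qquad\text{for }|z|\le1.\tag{2}$$
Here $P_x$ is a polynomial of degree at most $r$, with no constant term and with coefficients in $[-1,1]$. In words, $\ln g$ is $\beta$-smooth at $x$ on the scale $1/\Lambda(x)$.

For $p,q,M\in(0,\infty)$, let $\mathcal F(\beta,p,q,M)$ be the set of densities $f$ satisfying two conditions, with the convention $\infty\cdot0=0$.

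1. **Smoothness.** $f$ has a $\beta$-gauge $\Lambda$ with $\int\Lambda^pf\le M$.
2. **Tail.** $\int|x|^qf(x)\,dx\le M$.

Define $\alpha$ by $1/\alpha=1/p+1/q$, and set
$$\rho_n=\begin{cases}n^{-2\beta/(2\beta+d)}&\text{if }\alpha>2\beta,\\ (\ln n/n)^{2\beta/(2\beta+d)}&\text{if }\alpha=2\beta,\\ n^{-\alpha/(\alpha+d)}&\text{if }\alpha<2\beta.\end{cases}\tag{3}$$

**Proposition 1.** *Every class $\mathcal H(\beta,\mathcal P)$ of [MM] is contained in some $\mathcal F(\beta,p,q,M)$ with $d=1$ and $\alpha>2\beta$. Every density satisfying the assumptions of Theorem 1 of Shen, Tokdar and Ghosal (2013) belongs to some $\mathcal F(\beta,p,q,M)$ with $\alpha>2\beta$.*

These assumptions are recalled in the appendix, where the proposition is proved. Our classes also allow polynomial tails, zeros and, for small $p$, jumps and poles.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d,\beta,p,q,M$ and may change from line to line. The same convention applies to $\asymp$ and to the threshold in "$n$ large".

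### 2.2 Approximation result

**Theorem 2.** *For $n$ large and every $f\in\mathcal F(\beta,p,q,M)$, there are a density $\tilde f$, an integer $m\in\mathcal M_n$ and a mixture $t\in\mathcal S_m$ with spherical components such that*
$$\|f-\tilde f\|_1\le Cn^{-2},\qquad m\le Cn\rho_n,\qquad \mathrm{KL}(\tilde f,t)\le C\rho_n.$$

The auxiliary density $\tilde f$ is needed because $\mathrm{KL}(f,t)$ can be infinite when $f$ has no second moment. The proof cuts $f$ into compactly supported pieces. Each piece is approximated at a resolution that depends on its distance from the origin.

### 2.3 Lower bound

**Theorem 3.** *For all $\beta,p,q>0$ there is $M_0=M_0(d,\beta,p,q)$ such that, for $M\ge M_0$ and $n$ large,*
$$\mathcal R_n(\mathcal F(\beta,p,q,M))\ge c\,\rho_n.$$

In particular, no estimator has the rate $n^{-2\beta/(2\beta+d)}$ on these classes unless $1/p+1/q<1/(2\beta)$.

### 2.4 Adaptive density estimation

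**Theorem 4.** *Take $\mathrm{pen}(m)=\kappa D(m)/n$, so that $\hat s_{\hat m}$ depends only on the sample. For all $\beta,p,q,M>0$,*
$$\sup_{s\in\mathcal F(\beta,p,q,M)}\mathbb E_s\big[d_H^2(s,\hat s_{\hat m})\big]\le C\rho_n.$$
*In particular, when $d=1$, for every $\beta>0$ and every parameter set $\mathcal P$,*
$$\sup_{s\in\mathcal H(\beta,\mathcal P)}\mathbb E_s\big[d_H^2(s,\hat s_{\hat m})\big]\le C_{\beta,\mathcal P}\;n^{-\frac{2\beta}{2\beta+1}}.$$

The first bound matches Theorem 3 in all three regimes. The second matches the lower bound in Theorem 3 of [MM]. The proofs are unchanged if the covariance matrices are required to be diagonal or spherical.

The logarithm can also be removed from the penalty for the original models of [MM], at the price of a remainder $n^{-1+o(1)}$. These models $\mathcal S_m^\circ$, $2\le m\le n$, consist of univariate mixtures with $m$ components. For fixed constants $a,G,\bar\lambda$ and $\underline\lambda(m)=a^2m^{-2}(\ln m)^3$, the variances lie in $[\underline\lambda(m)/2,\bar\lambda/2]$ and the means are bounded by $G\,|\ln\sqrt{\underline\lambda(m)}|^{1/2}$.

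**Corollary 1.** *Let $\hat s^\circ$ be the penalized maximum likelihood estimator over $(\mathcal S^\circ_m)$, with $\mathrm{pen}(m)\ge\kappa D(m)/n$. For every density $s$,*
$$\mathbb E_s[d_H^2(s,\hat s^\circ)]\le32\inf_{2\le m\le n}\{\mathrm{KL}(s,\mathcal S_m^\circ)+\mathrm{pen}(m)\}+\frac{\exp\{C(\ln n)^{2/3}\}}n,$$
*where $C$ depends only on $a,G,\bar\lambda$.*

We do not claim the exact rate for $\hat s^\circ$. Our approximation theorem uses the flexibility of (1).

## 3 Proof of the approximation result

Write $\hat g(\xi)=\int e^{-\mathrm i\xi\cdot x}g(x)\,dx$. Fix a smooth even function $\chi:\mathbb R^d\to[0,1]$, equal to $1$ for $|\xi|\le1/2$ and to $0$ for $|\xi|\ge1$. Let $K$ be the Schwartz function with $\hat K=\chi$, and let $K_h=h^{-d}K(\cdot/h)$. Then $K$ is real and even, $\int K=1$, and all its moments of positive order vanish.

### 3.1 Approximation of a compactly supported function

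**Lemma 1.** *Let $p_0>2\beta$. Suppose that $0\le g\le B$, that $g$ vanishes outside $[-2,2]^d$, and that $g$ has a $\beta$-gauge with $\int\Lambda^{p_0}g\le B$. Let $N\ge3$ be real and $\sigma=N^{-1}\sqrt{\ln N}$. There is a nonnegative combination $t$ of at most $CN^d$ functions $\phi_\sigma(\cdot-y)$, $y\in[-3,3]^d$, such that*
$$\int t=\int g,\qquad\int g\ln\frac gt\le CN^{-2\beta}.$$
*The constants depend only on $d,\beta,p_0,B$.*

*Proof.* We may assume $\int g>0$. It suffices to bound $\mathcal K(g,t)=\int\{g\ln(g/t)-g+t\}$ without the constraint $\int t=\int g$, since rescaling $t$ to meet this constraint can only decrease $\mathcal K$.

Choose $a\in(0,1/2)$ with $(1-2a)p_0>2\beta$, and put
$$b=\sqrt{a(\beta\wedge1)/2},\quad H=3\beta+1,\quad A=\sqrt{H+d+1},\quad \delta=N^{a-1},\quad h=\frac1{bN},\quad\tau=\frac1{AN}.$$
Sums over $y$ run over the lattice $\tau\mathbb Z^d$. Since $\tau\le\sigma\le1$, we have $\tau^d\sum_y\phi_\sigma(\cdot-y)\le C$. For the same reason, the function
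$$t_0=N^{-H}\tau^d\sum_{y\in[-3,3]^d}\phi_\sigma(\cdot-y)$$
satisfies $\int t_0\le CN^{-H}$ and $t_0\ge cN^{-H}$ on $[-2,2]^d$. For bounded $N$ we take $t=t_0$, so assume that $N$ is large. Let
$$G=\{x:\Lambda(x)\le N^{1-2a},\ g(x)\ge N^{-2\beta-1}\}.$$
On $G$ we have $\delta\Lambda\le N^{-a}$ and $N^{-H}\le N^{-\beta}g$. By Markov's inequality,
$$\int_{G^c}g\le BN^{-(1-2a)p_0}+4^dN^{-2\beta-1}\le CN^{-2\beta}/\ln N.\tag{4}$$

*Deconvolution.* Define $W=h^{-d}W_0(\cdot/h)$ by $\hat W_0(\xi)=\chi(\xi)N^{b^2|\xi|^2/2}$. Then $\int W=1$ and $W*\phi_\sigma=K_h$. Each derivative of $\hat W_0$ is $O(N^{b^2})$, so $|W_0(x)|\le C_iN^{b^2}(1+|x|)^{-i}$ for every $i$. As $\delta/h=bN^a$, it follows that
$$\|W\|_1\le CN^{b^2},\qquad\int_{|u|>\delta}|W|\le CN^{-H}.$$
The real Schwartz function $v=g*W$ satisfies $|v|\le CN$ and $|\hat v|\le CN$, and $\hat v$ vanishes for $|\xi|>N$.

Let $x\in G$. By Lemma 5(i) in the appendix, $|g-g(x)|\le CN^{-2b^2}g(x)$ on $B(x,2\delta)$. Hence $|v(y)-g(x)|\le CN^{-b^2}g(x)+CN^{-H}$ for $|y-x|\le\delta$, and therefore
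$$0\le v(y)\le2g(x)\qquad(x\in G,\ |y-x|\le\delta).\tag{5}$$
With $\tilde P_x$ as in Lemma 5(i), the vanishing moments of $K$ give
$$g*K_h(x)-g(x)=\int K_h(u)\big[g(x+u)-g(x)\{1+\tilde P_x(\Lambda(x)u)\}\big]du.$$
The bracket is $O(g(x)\Lambda(x)^\beta|u|^\beta)$ for $|u|\le\delta$, and it is $O((1+|u|/h)^r)$ everywhere. Since $K$ decays rapidly and $g*K_h=v*\phi_\sigma$,
$$|v*\phi_\sigma(x)-g(x)|\le Cg(x)(\Lambda(x)/N)^\beta+CN^{-H}\qquad(x\in G).\tag{6}$$

*Discretization.* For $|\omega|\ge2N$, the Fourier transform of $y\mapsto v(y)\phi_\sigma(x-y)$ at $\omega$ has modulus at most
$$\int|\hat v(\xi)|\,e^{-\sigma^2|\omega-\xi|^2/2}d\xi\le CN^{d+1}e^{-\sigma^2|\omega|^2/8}.$$
The dual lattice is $2\pi AN\mathbb Z^d$, so Poisson summation yields
$$\Big|\tau^d\sum_yv(y)\phi_\sigma(x-y)-v*\phi_\sigma(x)\Big|\le CN^{d+1}\sum_{i\in\mathbb Z^d\setminus\{0\}}N^{-A^2|i|^2}\le CN^{-H}.\tag{7}$$
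Let $Y\subset[-3,3]^d$ be the set of lattice points within distance $\delta$ of some point of $G$. Put
$$t_1=\tau^d\sum_{y\in Y}v(y)\phi_\sigma(\cdot-y),\qquad t=t_0+t_1.$$
There are at most $CN^d$ terms, and their coefficients are nonnegative by (5). For $x\in G$, the terms of the sum in (7) with $y\notin Y$ contribute at most $CNe^{-\delta^2/(4\sigma^2)}\le CN^{-H}$. Since $\Lambda\ge1$, (6) and (7) give $|t-g|\le Cg\,(\Lambda/N)^\beta\le g/2$ on $G$.

*The divergence.* The integrand of $\mathcal K$ is at most $(g-t)^2/t$. Its integral over $G$ is therefore at most $CN^{-2\beta}\int\Lambda^{2\beta}g\le CN^{-2\beta}$.

On $G^c$ the integrand is at most $Cg\ln N+t_0+t_1$. In view of (4), it remains to bound $\int_{G^c}t_1$. Suppose $y\in Y$ and $|x-y|\le\delta$, and take $x'\in G$ within $\delta$ of $y$. By (5) and Lemma 5(i), $v(y)\le2g(x')\le Cg(x)$. These terms of $t_1(x)$ thus add up to at most $Cg(x)$. The terms with $|x-y|>\delta$ have total integral at most $C\int_{|u|>\delta}\phi_\sigma\le CN^{-H}$. Hence $\int_{G^c}t_1\le C\int_{G^c}g+CN^{-H}$, and (4) completes the proof. ∎

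### 3.2 Decomposition of the density

**Lemma 2.** *Fix $p_0$ with $2\beta<p_0<p$ and let $f\in\mathcal F(\beta,p,q,M)$. There are finitely many disjoint cubes $Q$, with centres $c_Q$, sides $l_Q\le1$ and masses $\pi_Q=\int_Qf>0$, and functions $f_Q\ge0$, such that:*

(a) *$|c_Q|\le n^{2/q}$ and $\sum_Q\pi_Q(l_Q^{-p}+|c_Q|^q)\le C$;*

(b) *$\sum_Qf_Q\le f$ and $\int\sum_Qf_Q\ge1-Cn^{-2}$;*

(c) *each $g_Q=\pi_Q^{-1}l_Q^d\,f_Q(c_Q+l_Q\,\cdot)$ satisfies the assumptions of Lemma 1 with $B=C$.*

*Proof.* We use a stopping rule of Calderón–Zygmund type. For a dyadic cube $Q$ of side $l\le1$, let $Q^*$ be the concentric closed cube of side $3l$. Call $Q$ *good* if
$$\frac1{|Q^*|}\int_{Q^*}\Lambda^{p_0}\le(4\sqrt d\,l)^{-p_0}.$$
In that case some $x\in Q^*$ has $1/\Lambda(x)\ge\operatorname{diam}Q^*$. By Lemma 5(i), $\pi_Q>0$ and $f\asymp\pi_Ql^{-d}$ on $Q^*$.

Define
$$\Lambda^*(x)=\sup_{R>0}\left(\frac{\int_{B(x,R)}\Lambda^{p_0}f}{\int_{B(x,R)}f}\right)^{1/p_0}.$$
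For any Radon measure on $\mathbb R^d$ and any $u>1$, the centred maximal operator is bounded on $L^u$ of that measure, with a norm bound depending only on $d$ and $u$ (Mattila, 1995, Theorem 2.19). Taking $u=p/p_0$ gives $\int(\Lambda^*)^pf\le C$.

Suppose $x\in Q$ and $2\sqrt d\,l\le1/\Lambda(x)$. Then $Q^*\subset B(x,2\sqrt d\,l)$ and $f\asymp f(x)$ on this ball. The mean of $\Lambda^{p_0}$ over $Q^*$ is thus at most $C\Lambda^*(x)^{p_0}$. Consequently, $Q\ni x$ is good as soon as $l\le c/(\Lambda(x)+\Lambda^*(x))$.

The maximal good cubes are therefore disjoint, carry all the mass of $f$, and satisfy $l_Q^{-1}\le C(\Lambda+\Lambda^*)$ on $Q$. Also $|c_Q|\le|x|+\sqrt d$ for $x\in Q$. The sum in (a), taken over all these cubes, is thus bounded. We keep the finitely many cubes with $l_Q\ge n^{-2/p}$ and $|c_Q|\le n^{2/q}$. By Markov's inequality, the others have total mass at most $Cn^{-2}$.

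Fix an even integer $k\ge p_0$. Fix a smooth $\zeta:\mathbb R^d\to[0,1]$, equal to $1$ on $[-\frac12,\frac12]^d$ and to $0$ outside $[-1,1]^d$. Set
$$(U,V)=\frac{(\zeta,\,1-\zeta)}{\{\zeta^k+(1-\zeta)^k\}^{1/k}},\qquad (U_Q,V_Q)=(U,V)\Big(\frac{\cdot-c_Q}{l_Q}\Big).$$
Order the retained cubes by nonincreasing side, and define
$$\eta_Q=U_Q\prod_{Q'\text{ before }Q}V_{Q'},\qquad f_Q=f\eta_Q^k.$$
Since $U^k+V^k=1$, we have $\sum_Q\eta_Q^k=1-\prod_QV_Q^k$. This is at most $1$, and equals $1$ on every retained cube, which proves (b).

At a given point, at most $3^d$ cubes of each side contribute a factor of $\eta_Q$ that is not locally constant. These sides are of the form $2^il_Q$ with $i\ge0$. By Leibniz' rule, the derivatives of $\eta_Q$ of order $j\le r+1$ are bounded by $(C\sum_{i\ge0}2^{-i}/l_Q)^j$. So $\eta=\eta_Q(c_Q+l_Q\,\cdot)$ has derivatives bounded by $C$ up to order $r+1$, and it vanishes outside $[-1,1]^d$.

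By Lemma 5, $\Lambda_Q=C\{l_Q\Lambda(c_Q+l_Q\,\cdot)+1/\eta\}$ is a $\beta$-gauge of $g_Q$. Since $g_Q\le C\eta^k$ and $Q$ is good,
$$\int\Lambda_Q^{p_0}g_Q\le C\int_{[-1,1]^d}\{l_Q^{p_0}\Lambda(c_Q+l_Qz)^{p_0}+1\}\,dz\le C.\qquad∎$$

### 3.3 Proof of Theorem 2

Note that $\alpha<p$. If $\alpha<2\beta$, Lemma 5(ii) lets us lower $\beta$ until $\alpha<2\beta<p$. This multiplies $M$ by a constant and leaves $\rho_n$ unchanged. We may thus assume $2\beta<p$ in all cases. Apply Lemma 2 with $p_0=\beta+p/2$, and discard the cubes with $\int f_Q=0$.

*Choice of the resolutions.* Let $j(Q)$ be the least integer $j\ge1$ with $|c_Q|\le2^j$. Then $j(Q)\le J=\lceil(2/q)\log_2n\rceil$, and the numbers
$$E_j=\sum_{j(Q)=j}\pi_Q(l_Q^{-p}+2^{jq})$$
have a bounded sum. In the three cases of (3), respectively, set
$$N_*=n^{\frac1{2\beta+d}},\qquad N_*=(n/\ln n)^{\frac1{2\beta+d}},\qquad N_*=n^{\frac1{\alpha+d}},\tag{8}$$
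$$R_j=N_*j^{-2},\qquad R_j=N_*,\qquad R_j=N_*(1+|j-j_*|)^{-2},$$
where the real number $j_*$ is given by $2^{qj_*}=N_*^\alpha$. In each case $\rho_n=N_*^{-(\alpha\wedge2\beta)}$, and for $n$ large,
$$\ln n\le R_j\le n\quad(1\le j\le J),\qquad\sum_{j\le J}R_j^d\le Cn\rho_n.\tag{9}$$

Put $h_j=2^j/R_j$ and $N_Q=l_Q/h_{j(Q)}\le n$. For $0<\nu\le2\beta$, Hölder's inequality gives
$$\sum_{j(Q)=j}\pi_QN_Q^{-\nu}\le h_j^\nu E_j^{\nu/p}(2^{-jq}E_j)^{1-\nu/p}=E_j\,R_j^{-\nu}\,2^{jq(\nu/\alpha-1)}.$$
Take $\nu_j=\alpha/2$ if $\alpha<2\beta$ and $j>j_*$, and $\nu_j=2\beta$ otherwise. With $\nu=\nu_j$, the factor multiplying $E_j$ equals, in the three cases,
$$\rho_n\,j^{4\beta}2^{-jq(1-2\beta/\alpha)},\qquad\rho_n,\qquad\rho_n(1+|j-j_*|)^{2\nu_j}2^{-q|j-j_*|\,|\nu_j/\alpha-1|}.$$
Each of these is at most $C\rho_n$. Hence
$$\sum_Q\pi_QN_Q^{-\nu_{j(Q)}}\le C\rho_n.\tag{10}$$

*Construction of the mixture.* Consider a cube $Q$ and write $j=j(Q)$. Note that $z_Q=\int f_Q\le C\pi_Q$.

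Call $Q$ *large* if $N_Q\ge3$. In this case apply Lemma 1 to $g_Q$ with $N=N_Q$, and undo the scaling. This gives a combination $t_Q$ of at most $CN_Q^d$ Gaussians, with covariance $h_j^2(\ln N_Q)I$ and means within $3\sqrt d$ of $c_Q$. It satisfies $\int t_Q=z_Q$ and $\int f_Q\ln(f_Q/t_Q)\le C\pi_QN_Q^{-2\beta}$.

If $Q$ is not large, let $t_Q=z_Q\phi_{h_j}(\cdot-y_Q)$, where $y_Q$ is a point of $h_j\mathbb Z^d$ nearest to $c_Q$. On the support of $f_Q$ we have $t_Q\ge cz_Qh_j^{-d}$ and $f_Q\le C\pi_Ql_Q^{-d}$. Thus
$$\int f_Q\ln\frac{f_Q}{t_Q}\le z_Q\ln\frac{C\pi_Q}{z_QN_Q^d}\le C\pi_Q\{1+\ln^+(1/N_Q)\}.$$

In both cases the bound is at most $C\pi_QN_Q^{-\nu_j}$. Let $Z=\sum z_Q\in[1-Cn^{-2},1]$, and set $\tilde f=Z^{-1}\sum f_Q$ and $t=Z^{-1}\sum t_Q$. Then $\|f-\tilde f\|_1\le Cn^{-2}$. The log-sum inequality and (10) give $\mathrm{KL}(\tilde f,t)\le C\rho_n$.

*Membership in a model.* The cubes of index $j$ are disjoint and lie in $B(0,C2^j)$. The large ones therefore contribute at most $C\sum(l_Q/h_j)^d\le CR_j^d$ components. The others also contribute at most $CR_j^d$, once components with the same centre $y_Q$ are merged.

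Now split each component of weight $w$ into identical copies of equal weight. Use $\lceil nwN_Q^{-2\beta}\rceil$ copies if it comes from a large cube $Q$, and $\lceil nw\rceil$ copies otherwise. By (9) and (10), the total number of components is at most $Cn\rho_n$.

After splitting, $nw_u\le N_Q^{2\beta}$ in the first case and $nw_u\le1$ in the second. So every component of index $j$, with covariance $\sigma_u^2I$, satisfies
$$\sigma_u^2\ge c\,h_j^2\ln(e+nw_u),\qquad|\mu_u|+\sigma_u\sqrt{\ln n}\le C2^j+h_j\ln n\le2^{j+j_0}$$
for a constant integer $j_0$. Hence (1) holds with the profile $N_{j+j_0}=\lceil CR_j\rceil$, $1\le j\le J$, completed by zeros. By (9), $t\in\mathcal S_m$ for $m=\lceil Cn\rho_n\rceil$, and $J+j_0\le m\le n$ for $n$ large. ∎

## 4 Proof of the lower bound

We use Assouad's method, with perturbations at several distances from the origin.

### 4.1 Construction of the densities

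Let $\eta:\mathbb R^d\to[0,1]$ be smooth, with compact support in $(1,4)^d$, and equal to $1$ on $[2,3]^d$. Fix $k\ge p$ and let $g=c_0\eta^k$ be a density. Let $\varphi\neq0$ be smooth, with compact support in $(0,1)^d$, $|\varphi|\le1/2$ and $\int\varphi=0$.

Put $N=\lceil N_*\rceil$, with $N_*$ as in (8), and $T_j=4^{jq/\alpha}$. Let $J\asymp\ln n$ be the largest integer with $T_J\le N$. In the three cases of (3), let $\mathcal J$ be $\{1\}$, $\{1,\dots,J\}$ and $\{J\}$, respectively. For $j\in\mathcal J$ set
$$\pi_j=\frac{4^{-jq}}{2|\mathcal J|},\qquad a_j=(T_j/N)^\beta\le1.$$
For signs $\theta_{j,i}=\pm1$, indexed by $j\in\mathcal J$ and $i\in\{2N,\dots,3N-1\}^d$, define
$$u_j(z)=1+a_j\sum_i\theta_{j,i}\varphi(Nz-i),\qquad f_\theta(x)=\Big(1-\sum_{j\in\mathcal J}\pi_j\Big)g(x)+\sum_{j\in\mathcal J}\pi_j4^{-jd}(gu_j)(4^{-j}x).$$
Each $f_\theta$ is a density, and its summands have disjoint supports.

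The derivatives of $\ln u_j$ of order $l=0,\dots,r+1$ are bounded by $Ca_jN^l$. For $l\le r$ this is at most $CT_j^l$. The derivatives of order $r$ are $(\beta-r)$-Hölder with constant $Ca_jN^\beta=CT_j^\beta$. So the constant $CT_j$ is a $\beta$-gauge of $u_j$.

Since $4^{-j}T_j=4^{jq/p}$, Lemma 5 shows that the summand of index $j$ has the gauge $C\{4^{jq/p}+1/\eta(4^{-j}\cdot)\}$. The first summand has the gauge $C/\eta$. As the supports are disjoint, the minimum $\Lambda$ of these functions is a gauge of $f_\theta$, and
$$\int(\Lambda^p+|x|^q)f_\theta\le C+C\sum_{j\in\mathcal J}\pi_j4^{jq}\le M_0.$$
None of these constants depends on $n$ or $M$. Thus $f_\theta\in\mathcal F(\beta,p,q,M)$ for $M\ge M_0$.

### 4.2 Proof of Theorem 3

Let $\theta$ and $\theta'$ differ only at $(j,i)$. Then $f_\theta$ and $f_{\theta'}$ differ only on the cell $I=4^jN^{-1}(i+[0,1)^d)$. In each of the three cases,
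$$d_H^2(f_\theta,f_{\theta'})\asymp\pi_ja_j^2N^{-d}=\frac{T_j^{2\beta-\alpha}}{2|\mathcal J|\,N^{2\beta+d}}\asymp\frac1n.$$
Le Cam's inequality gives $\int f_\theta^{\otimes n}\wedge f_{\theta'}^{\otimes n}\ge\frac12\{1-d_H^2(f_\theta,f_{\theta'})\}^{2n}\ge c$. For any estimator $\tilde s$, the two integrals below add up to at least $d_H^2(f_\theta,f_{\theta'})$. Therefore
$$\mathbb E_{f_\theta}\int_I(\sqrt{\tilde s}-\sqrt{f_\theta})^2+\mathbb E_{f_{\theta'}}\int_I(\sqrt{\tilde s}-\sqrt{f_{\theta'}})^2\ge\frac cn.$$
Average over $\theta$ and sum over the $|\mathcal J|N^d$ disjoint cells. The maximal risk is at least $c|\mathcal J|N^d/n\asymp\rho_n$. ∎

## 5 Proof of the risk bounds

In Sections 5.1 and 5.2, and in the proof of Theorem 1, constants depend only on $d$.

### 5.1 Likelihood ratios on a linear space

**Lemma 3.** *Let $V$ be a linear space of integrable functions, of dimension at most $D$. For every density $s$,*
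$$\mathbb E_s\sup_t\exp\Big(\frac n8\Big\{\gamma_n(s)-\gamma_n(t)+\frac{d_H^2(s,t)}{16}\Big\}\Big)\le8^D,$$
*where $t$ runs over the densities in $V+\mathbb Rs$.*

*Proof.* After removing a null set from $\mathbb R^d$, no nonzero element of $V+\mathbb Rs$ vanishes almost everywhere. The densities in this space then form a compact convex set $\mathcal C$ of dimension $k\le D$. The case $k=0$ is trivial. Otherwise we integrate over $\mathcal C$ with respect to Lebesgue measure on its affine hull.

The function $\ell(t)=\frac n2\{\gamma_n(s)-\gamma_n(t)\}$ is concave, and $\Delta(t)=nd_H^2(s,t)$ is convex. Moreover,
$$\mathbb E e^{\ell(t)}=\{1-d_H^2(s,t)\}^n\le e^{-\Delta(t)}.$$
For $v\in\mathcal C$ put $\bar v=(7s+v)/8$, so that $d_H^2(s,\bar v)\le d_H^2(s,v)/8$. Apply the identity $1/y=2-y+(1-y)^2/y$ to $y=\sqrt{\bar v/s}\ge2/3$. It gives $\int_{s>0} s/y\le1+4d_H^2(s,\bar v)$, whence
$$\mathbb Ee^{-\ell(\bar v)}\le e^{\Delta(v)/2}.$$
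Let $I=\int_{\mathcal C}e^{-\Delta}$. Restricting this integral to $(s+\mathcal C)/2$ and using convexity shows that $\int_{\mathcal C}e^{-\Delta/2}\le2^kI$. So the random variables
$$Z_1=\frac1I\int_{\mathcal C}e^{\ell(z)+\Delta(z)/2}dz,\qquad Z_2=\frac1I\int_{\mathcal C}e^{-\ell(\bar v)-\Delta(v)}dv$$
both have expectation at most $2^k$.

Fix $t\in\mathcal C$ and let $z=(t+\bar v)/2$. Pointwise, $|\sqrt{(s+t)/2}-\sqrt s|\ge|\sqrt t-\sqrt s|/4$. Joint convexity gives $d_H^2(z,(s+t)/2)\le d_H^2(s,v)/16$. By the triangle inequality,
$$\Delta(t)/16\le\Delta((s+t)/2)\le2\Delta(z)+\Delta(v)/8.$$
Together with the concavity of $\ell$, this yields
$$\ell(z)+\Delta(z)/2\ge\ell(t)/2+\Delta(t)/64+\ell(\bar v)/2-\Delta(v).$$
The map $v\mapsto z$ is a homothety of ratio $1/16$ from $\mathcal C$ into itself. Using this change of variables, and then Jensen's inequality,
$$Z_1\ge16^{-k}e^{\ell(t)/2+\Delta(t)/64}\,\frac1I\int_{\mathcal C}e^{\ell(\bar v)/2}e^{-\Delta(v)}dv\ge16^{-k}e^{\ell(t)/2+\Delta(t)/64}Z_2^{-1/2}.$$
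Thus $\sup_te^{\ell(t)/4+\Delta(t)/128}\le4^kZ_1^{1/2}Z_2^{1/4}$. By Hölder's inequality, the right side has expectation at most $8^k$. ∎

### 5.2 Majorants of Gaussian densities

**Lemma 4.** *Let $R>0$ and $1\le N\le n^{1/d}$. There is a linear space $V(R,N)$ of integrable functions, of dimension at most $CN^d$, with the following property. If $L\ge1$ and*
$$|\mu|+\sqrt{\lambda_{\max}(\Sigma)\ln n}\le R,\qquad N^2\lambda_{\min}(\Sigma)\ge R^2L,$$
*then some $\bar\phi\in V(R,N)$ satisfies $\bar\phi\ge\phi_{\mu,\Sigma}$ and $\int\bar\phi\le1+C(e^{-L}+1/n)$.*

*Proof.* By scaling, take $R=1$. Let $h=1/(4\sqrt L)$. The Fourier transform of $\phi_1-\phi_1*K_h$ is $e^{-|\xi|^2/2}\{1-\chi(h\xi)\}$, which vanishes for $|\xi|\le2\sqrt L$. Its derivatives of order at most $d+1$ therefore have $L^1$ norm at most $Ce^{-L}$. It follows that
$$|\phi_1-\phi_1*K_h|\le Ce^{-L}\omega,\qquad\omega(x)=(1+|x|)^{-d-1}.$$
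Since $\omega*K^2\ge c\,\omega$, the function $F_0=\phi_1*K_h+Ce^{-L}\omega*K^2$ majorizes $\phi_1$ for a suitable $C$. Its integral is at most $1+Ce^{-L}$, and $\hat F_0$ vanishes for $|\xi|>4\sqrt L$.

Let $\sigma=\sqrt L/N$, so that $\Sigma-\sigma^2I$ is positive semidefinite. Let $F$ be the convolution of $\sigma^{-d}F_0(\cdot/\sigma)$ with the law $\mathcal N(\mu,\Sigma-\sigma^2I)$. Then $F\ge\phi_{\mu,\Sigma}$, $\int F=\int F_0$, and $\hat F$ vanishes for $|\xi|>4N$.

The periodization $\sum_{i\in\mathbb Z^d}F(\cdot+8i)$ thus agrees almost everywhere with a trigonometric polynomial $T$ whose frequencies lie in $\frac\pi4\mathbb Z^d\cap B(0,4N)$. We have $\int_{[-4,4]^d}T=\int F$, and $T\ge\phi_{\mu,\Sigma}$ everywhere by continuity.

Outside $[-4,4]^d$ we have $|x|\ge4$ and $|x-\mu|\ge3|x|/4$, so
$$\phi_{\mu,\Sigma}(x)\le N^dn^{-|x-\mu|^2/2}\le n^{1-|x|^2/4}\le n^{-1}e^{-|x|^2/8}.$$
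Take $\bar\phi=T\mathbf 1_{[-4,4]^d}+n^{-1}e^{-|x|^2/8}$. All such functions lie in one space of dimension at most $CN^d$. ∎

### 5.3 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Let $m\in\mathcal M_n$ and fix a profile of size $m$. The space $V=\sum_{j:N_j\ge1}V(2^j,N_j)$ has dimension at most $Cm$.

Let $t\in\mathcal S_m$ satisfy (1) with this profile. Apply Lemma 4 to each component, with $L=\ln(e+nw_u)$. We obtain $\bar t\in V$ with $\bar t\ge t$ and
$$\int\bar t\le1+C\sum_u\frac{w_u}{e+nw_u}+\frac Cn\le1+\frac{Cm}n.$$
The density $t'=\bar t/\int\bar t$ satisfies $t\le(1+Cm/n)t'$. Hence $\gamma_n(t')\le\gamma_n(t)+Cm/n$ and $d_H^2(t,t')\le Cm/n$. The latter bound gives $d_H^2(s,t)\le2d_H^2(s,t')+Cm/n$.

There are at most $\binom{2m}m\le4^m$ profiles of size $m$. Define
$$\Xi=\max_{m\in\mathcal M_n}\ \sup_{t\in\mathcal S_m}\Big\{\gamma_n(s)-\gamma_n(t)+\frac{d_H^2(s,t)}{32}-\frac{\kappa m}n\Big\}.$$
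By Lemma 3, for $\kappa$ large enough in terms of $d$,
$$\mathbb Ee^{n\Xi/8}\le\sum_{m\ge1}4^m\,8^{Cm}\,e^{Cm-\kappa m/8}\le1.$$
Jensen's inequality gives $\mathbb E\,\Xi\le0$. For any $m\in\mathcal M_n$ and $t\in\mathcal S_m$, the definitions of $\Xi$ and $\hat m$ yield
$$\frac{d_H^2(s,\hat s_{\hat m})}{32}\le\Xi+\mathrm{crit}(\hat m)-\gamma_n(s)\le\Xi+\gamma_n(t)-\gamma_n(s)+\mathrm{pen}(m).\tag{11}$$
Take expectations, and then the infimum over $t$ and $m$. ∎

*Proof of Corollary 1.* Constants now depend on $a,G,\bar\lambda$. Since $d_H\le1$, we may assume that $n$ is large. All components allowed in $\mathcal S_m^\circ$ satisfy (1) for a single index $j$ with $2^j\asymp\sqrt{\ln n}$ and
$$N_j=\lceil C_1m(\ln m)^{-3/2}\ln n\rceil.$$
If $(\ln m)^{3/2}\ge C_1\ln n$, then $N_j\le m$. Otherwise $N_j\le m_0=\lceil\exp\{C_2(\ln n)^{2/3}\}\rceil$. Since $j\le m_0\le n$, we get $\mathcal S_m^\circ\subset\mathcal S_{m\vee m_0}$. Thus (11) holds for $\hat s^\circ$ and $t\in\mathcal S_m^\circ$, with an additional term $\kappa m_0/n$. Taking expectations gives the result. ∎

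### 5.4 Proof of Theorem 4

Again we may assume that $n$ is large. Apply Theorem 2 to $f=s$. Theorem 1, applied to the density $\tilde f$, gives
$$\mathbb E_{\tilde f}[d_H^2(\tilde f,\hat s_{\hat m})]\le32\{\mathrm{KL}(\tilde f,t)+\kappa D(m)/n\}\le C\rho_n.$$
The laws of the sample under $s$ and $\tilde f$ are at total variation distance at most $n\|s-\tilde f\|_1/2\le C/n$. Therefore
$$\mathbb E_s[d_H^2(s,\hat s_{\hat m})]\le2d_H^2(s,\tilde f)+2\,\mathbb E_{\tilde f}[d_H^2(\tilde f,\hat s_{\hat m})]+C/n\le C\rho_n.$$
The bound on $\mathcal H(\beta,\mathcal P)$ follows from Proposition 1. ∎

## 6 Conclusion

A single Gaussian mixture estimator, selected with a penalty linear in the number of parameters, is minimax up to a constant on every class $\mathcal F(\beta,p,q,M)$ with $M\ge M_0$. This closes the logarithmic gap in [MM] and extends their theorem to all dimensions, all regularities and polynomial tails. As in [MM], the estimator is a global maximizer of a constrained likelihood. We have not addressed its computation, the calibration of $\kappa$, or anisotropic smoothness.

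## Appendix: Technical results on the density classes

**Lemma 5.** *Let $\Lambda$ be a $\beta$-gauge of $g$. The constants below depend only on $d$, $\beta$ and, where they appear, $\beta',k,B$.*

(i) *If $\Lambda(x)<\infty$ and $|z|\le1$, the ratio $g(x+z/\Lambda(x))/g(x)$ lies in $[c,C]$ and equals $1+\tilde P_x(z)+O(|z|^\beta)$. The polynomial $\tilde P_x$ has degree at most $r$, no constant term and bounded coefficients. In particular, the ratio is $1+O(|z|^{\beta\wedge1})$.*

(ii) *Every measurable $\Lambda'\ge\Lambda$ is a $\beta$-gauge of $g$. For $0<\beta'<\beta$, $C\Lambda$ is a $\beta'$-gauge of $g$. For $l>0$, $1\vee l\Lambda(x_0+l\,\cdot)$ is a $\beta$-gauge of any positive multiple of $g(x_0+l\,\cdot)$.*

(iii) *Let $k>0$ and let $\eta:\mathbb R^d\to[0,1]$ be smooth, with derivatives bounded by $B$ up to order $r+1$. Then $C(\Lambda+1/\eta)$ is a $\beta$-gauge of $g\eta^k$.*

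*Proof.* (i) By (2), the logarithm of the ratio is bounded, and the ratio equals $e^{P_x(z)}+O(|z|^\beta)$. Expand $e^{P_x}$ to order $r$ and use $r+1\ge\beta$.

(ii) Multiplying $\Lambda(x)$ by $A\ge1$ divides the coefficients and the remainder bound in (2) by at least $A^{\beta\wedge1}$. This proves the first assertion, and the third follows by a change of variables. For the second, move the monomials of degree at least $\beta'$ into the remainder. The remainder becomes $O(|z|^{\beta'})$, and enlarging $\Lambda$ absorbs the constant.

(iii) Suppose $\eta(x)>0$. On $B(x,c\eta(x))$ we have $\eta\ge\eta(x)/2$. There the derivatives of $\ln\eta$ of order $j=1,\dots,r+1$ are $O(\eta(x)^{-j})$. By Taylor's formula, $C/\eta$ is a $\beta$-gauge of $\eta^k$. Add the expansions of $\ln g$ and $k\ln\eta$, and absorb the constants as in (ii). ∎

*Proof of Proposition 1.* Let $f\in\mathcal H(\beta,\mathcal P)$ and $l_j=(\ln f)^{(j)}$. The definition in [MM] includes the following conditions, with $\gamma$, $\varepsilon$, the function $L$ and all constants fixed by $\mathcal P$:

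- $|l_r(y)-l_r(x)|\le r!\,L(x)|y-x|^{\beta-r}$ for $|y-x|\le\gamma$;
- $\int|l_j|^{(2\beta+\varepsilon)/j}f\le C$ for $1\le j\le r$, and $\int|L|^{(2\beta+\varepsilon)/\beta}f\le C$;
- $0<f(x)\le Ce^{-x^2}$.

By Taylor's formula,
$$\Lambda=\max\{1,\ 1/\gamma,\ |L|^{1/\beta},\ |l_j|^{1/j}\ (1\le j\le r)\}$$
is a $\beta$-gauge of $f$. Its moment of order $p=2\beta+\varepsilon$ is bounded uniformly over the class, and so is every moment of $|x|$. For $q$ large, $\alpha>2\beta$.

Shen, Tokdar and Ghosal assume that $|\partial^if(x+y)-\partial^if(x)|\le L(x)e^{\tau_0|y|^2}|y|^{\beta-r}$ for multi-indices with $|i|=r$. They also assume that $f(x)\le Ce^{-b|x|^\tau}$ for large $|x|$, and that
$$\Lambda_0=\max\{1,\ (L/f)^{1/\beta},\ (|\partial^if|/f)^{1/|i|}\ (1\le|i|\le r)\}$$
has a finite moment of order $2\beta+\varepsilon$ under $f$. Set $\Lambda_0=\infty$ where $f=0$.

By Taylor's formula, for $|z|\le1$ the quantity $f(x+z/\Lambda_0(x))/f(x)-1$ is a polynomial with bounded coefficients and no constant term, plus $O(|z|^\beta)$. Replacing $\Lambda_0$ by a large multiple makes this quantity at most $1/2$ in absolute value. Expanding $\ln(1+\cdot)$ and enlarging the multiple once more gives a $\beta$-gauge. Again take $p=2\beta+\varepsilon$ and $q$ large. ∎
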